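# A Short Analysis of Thompson Sampling for Robust Transfer in Multi-Task Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit RobustAgg-TS, the Thompson sampling algorithm of Wang, Zhang and Chaudhuri (2022) for similar but non-identical bandit tasks. We give a short, self-contained proof of its gap-dependent and gap-independent regret bounds. The original analysis follows each posterior from one pull to the next, which requires delayed updates and concentration inequalities at stopping times. We instead group the posteriors by sample size, up to a factor of two, and bound the worst posterior in each group with the Azuma–Hoeffding maximal inequality. One argument then handles all arms and both kinds of posterior. It also proves the conjecture of Wang et al. that the bounds persist when every posterior is updated in every round.

## 1. Introduction

In the $\epsilon$-multi-player multi-armed bandit ($\epsilon$-MPMAB) problem of Wang et al. (2021), $M$ players face the same $K$ arms, and the mean reward of an arm differs by at most $\epsilon$ between players. Sharing data reduces variance but introduces bias. Wang et al. (2022) showed that a version of Thompson sampling (TS; Thompson, 1933) manages this trade-off nearly optimally: the players pay only once, rather than $M$ times, to rule out a clearly bad arm.

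The difficulty in analyzing TS is that a good arm may be underestimated and then neglected. The usual remedy bounds the expected waiting time between consecutive pulls of that arm. With shared data this is delicate, because sample sizes jump by random amounts and different players hold different posteriors. Our contributions are:

1. We reprove both main theorems of Wang et al. (2022), for the same algorithm, parameters and protocol. The proof consists of three short lemmas and two geometric sums. The only probabilistic inequalities it quotes are the Gaussian tail bound and the Azuma–Hoeffding maximal inequality.

2. The same proof allows arbitrary additional posterior updates, which settles the conjecture in Section 3 of their paper. It also lowers the gap above which sharing provably helps from $10\epsilon$ to $5\epsilon$.

3. Technical highlight: the *maximum* of the relevant waiting-time bound, over all posteriors whose effective sample size lies in $[s,2s)$, has expectation $O(1)$ (Lemma 5.3). It therefore does not matter who holds a posterior, when it was formed, or how often it is reused.

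## 2. Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$, $a\vee b=\max(a,b)$ and $x_+=x\vee0$. The standard Gaussian tail is $\overline\Phi$; it satisfies $\overline\Phi(x)\le e^{-x_+^2/2}$ for all real $x$. The notation $O(\cdot)$ hides only absolute constants.

### 2.1 Problem Formulation

For player $p\in[M]$, arm $i\in[K]$ has a reward distribution on $[0,1]$ with mean $\mu_i^p$. For a known $\epsilon\in[0,1]$,
$$|\mu_i^p-\mu_i^q|\le\epsilon\qquad\text{for all } i,p,q.$$

**Protocol.** The horizon is $T>\max(K,M)$. Sets of active players $\mathcal P_1,\dots,\mathcal P_T\subseteq[M]$ are fixed in advance. In round $t$, each $p\in\mathcal P_t$ pulls an arm $i_t^p$ and receives an independent reward from its distribution for that arm. Arms and rewards become public when the round ends. Let $\mathcal F_t$ be the $\sigma$-algebra they generate through round $t$.

We call a pair $(t,p)$ with $p\in\mathcal P_t$ a *turn*. The number of turns is $P=\sum_t|\mathcal P_t|<T^2$.

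**Performance metric.** Let $n_i^p(t)$ count the pulls of $i$ by $p$ through round $t$, and let $n_i(t)=\sum_pn_i^p(t)$. With gaps $\Delta_i^p=\max_j\mu_j^p-\mu_i^p$, the expected collective regret is
$$\mathrm{Reg}(T)=\sum_{i\in[K]}\sum_{p\in[M]}\Delta_i^p\,\mathbb E[n_i^p(T)].$$

**Subpar arms.** Put $\Delta_i^{\max}=\max_p\Delta_i^p$. The set of $\alpha$-subpar arms is $\mathcal I_\alpha=\{i:\Delta_i^{\max}>\alpha\}$, and $\mathcal I_\alpha^C$ is its complement.

### 2.2 Existing Results

Wang et al. (2022, Theorems 4.1 and 4.2) prove the bounds of Section 4 below with $\alpha=10\epsilon$, for delayed updates. Their proof treats subpar and non-subpar arms separately and bounds five terms for each. It relies on two concentration lemmas at stopping times, a high-probability clean event, and three lemmas that reindex sums using the invariance of posteriors between pulls. We invoke none of their lemmas.

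## 3. Algorithm

We describe RobustAgg-TS$(\epsilon)$ with $c_1=40$ and $c_2=4$, the parameters used in the original analysis. Set
$$h=\frac{40\ln T}{\epsilon^2}+2M\qquad(h=\infty\text{ if }\epsilon=0).$$
For each arm $j$, each player keeps a *snapshot*, initially empty. Refreshing it at the end of a round replaces it with all rewards of $j$ collected so far by all players. At turn $(t,p)$, the player acts as follows.

1. For each arm $j$, choose a mean $\hat\mu_j$ and an effective sample size $N_j$.
   - *Individual posterior.* If $n_j^p(t-1)\ge h$, let $\hat\mu_j$ be the average of $p$'s own rewards from $j$, and let $N_j=n_j^p(t-1)$.
   - *Aggregate posterior.* Otherwise, if the snapshot holds $n$ rewards, let $\hat\mu_j$ be their average plus $\epsilon$, and let $N_j=(n-M)\vee1$. If $n=0$, let $\hat\mu_j=0$ (any value in $[0,1]$ would do).
2. Draw $\theta_j\sim\mathcal N(\hat\mu_j,4/N_j)$ independently for each $j$, and pull $i_t^p=\arg\max_j\theta_j$.
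3. At the end of the round, refresh the snapshot of arm $i_t^p$.

We omit the turn from the notation $\hat\mu_j,N_j,\theta_j$.

The original algorithm makes no other refreshes. **We allow any additional refreshes determined by the history.** This includes the variant RobustAgg-TS-V of Wang et al. (2022, Appendix E.1), which refreshes every snapshot after every round.

## 4. Main Results

Both theorems hold for every $\alpha\ge5\epsilon$, with or without additional refreshes. Taking $\alpha=10\epsilon$ and no additional refreshes gives the two theorems of Wang et al. (2022).

**Theorem 4.1 (Gap-dependent bound).** *RobustAgg-TS$(\epsilon)$ satisfies*
$$\mathrm{Reg}(T)\le O\Bigg(\frac1M\sum_{i\in\mathcal I_\alpha}\sum_{p:\Delta_i^p>0}\frac{\ln T}{\Delta_i^p}+\sum_{i\in\mathcal I_\alpha^C}\sum_{p:\Delta_i^p>0}\frac{\ln T}{\Delta_i^p}+M^2K\Bigg).$$

**Theorem 4.2 (Gap-independent bound).** *RobustAgg-TS$(\epsilon)$ satisfies*
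$$\mathrm{Reg}(T)\le O\Big(\sqrt{|\mathcal I_\alpha|\,P\ln T}+\sqrt{M(|\mathcal I_\alpha^C|-1)\,P\ln T}+M^2K\Big).$$

## 5. Proof Ingredients

Both theorems follow from one bound on the number of pulls, by the routine summation in Appendix B.

**Lemma 5.1.** *Fix an arm $i$ and a player $q$ with $\Delta:=\Delta_i^q>0$. Let $G=[M]$ if $\Delta>5\epsilon$, and let $G=\{q\}$ otherwise. Then*
$$\sum_{p\in G}\mathbb E[n_i^p(T)]\le O\Big(\frac{\ln T}{\Delta^2}+\frac M\Delta\Big).$$

The pull-count bounds of Wang et al. (2022) have $M$ in place of $M/\Delta$. This difference does not affect the theorems, since pulls are multiplied by $\Delta$.

We state three ingredients, proved in Appendix A, and then deduce Lemma 5.1.

**Pools.** Each arm $j$ has $M+1$ *pools* of rewards: the aggregate pool of all its rewards, and an individual pool for each player. Order each pool by round, breaking ties by player index. At any turn, the posterior of $j$ *reads* the first $n$ rewards of one pool, for some $n$, and
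$$N_j=(n-b)\vee1,\qquad b=\begin{cases}M&\text{for the aggregate pool,}\\0&\text{for an individual pool.}\end{cases}$$

**Centers.** Let $\bar\mu_j$ be the value of $\hat\mu_j$ after each reward is replaced by the mean of the distribution it came from. If $n=0$, let $\bar\mu_j=\max_q\mu_j^q$. The noise $\xi_j=\hat\mu_j-\bar\mu_j$ always satisfies $|\xi_j|\le1$. At a turn of player $p$,
$$\begin{aligned}&\bar\mu_j=\mu_j^p&&\text{for the individual posterior,}\\&\mu_j^q\le\bar\mu_j\le\mu_j^q+2\epsilon\ \text{ for all }q&&\text{for the aggregate posterior.}\end{aligned}\tag{1}$$

Fix $\delta>0$. At each turn $(t,p)$, define the $\mathcal F_{t-1}$-measurable quantity
$$\rho_j=7\exp\Big(\frac{N_j\xi_j^2}{2}-\frac{N_j\delta^2}{16}\Big).$$
It bounds the probability that $\theta_j$ misses its center by $\delta$ in a given direction, divided by the probability that $\theta_j$ exceeds its center. This lets us charge pulls of a bad arm to pulls of a good one, following Agrawal and Goyal (2017).

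**Lemma 5.2 (One turn).** *At a turn $(t,p)$ where $\bar\mu_a-\bar\mu_i\ge2\delta$,*
$$\Pr(i_t^p=i\mid\mathcal F_{t-1})\le\rho_i+\rho_a\Pr(i_t^p=a\mid\mathcal F_{t-1}).$$

**Technical highlight.** The next lemma controls $\rho_j$ for all rounds and all players at once.

**Lemma 5.3 (One scale).** *Fix an arm $j$, one of its pools, and a real $s>0$. Let $W_s$ be the maximum of $\rho_j$ over all turns that read this pool with $s\le N_j<2s$, with $W_s=0$ if there are none. Then*
$$\mathbb E[W_s]\le21\,e^{-s\delta^2/16}.$$

The last ingredient is deterministic. It is the only place where the refresh rule matters.

**Lemma 5.4 (Counting).** *Fix an arm $j$, one of its pools, and a real $s>0$. At most $s+2M$ pulls of $j$ occur at turns that read this pool with $N_j<s$.*

**Proof of Lemma 5.1.** Let $a$ be an optimal arm for $q$, and set
$$\delta=\frac\Delta5,\qquad L=\frac{40\ln T}{\delta^2}+2M.$$
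Thus $\mu_a^q-\mu_i^q=5\delta$. We consider only turns of players in $G$. Call such a turn *settled* if $N_i\ge L$ and $\bar\mu_a-\bar\mu_i\ge2\delta$. We claim:

- **(i)** At most $L+2M$ pulls of $i$ occur at unsettled turns.
- **(ii)** A turn with $N_a<L$ reads arm $a$ from the aggregate pool or from the individual pool of $q$.

Suppose $\Delta>5\epsilon$. Then $\delta>\epsilon$ and $L<h$, so any posterior with $N_j<L$ is aggregate. This gives (ii). By (1), every turn has $\bar\mu_a-\bar\mu_i\ge5\delta-3\epsilon\ge2\delta$. Hence an unsettled turn has $N_i<L$, and Lemma 5.4 gives (i).

Suppose $\Delta\le5\epsilon$. Then $G=\{q\}$, so (ii) is immediate. Also $L\ge h$. Once $q$ has pulled $i$ at least $L$ times, it uses the individual posterior for $i$. From then on $N_i\ge L$, and $\bar\mu_a-\bar\mu_i\ge5\delta$ by (1). This gives (i).

Now apply Lemma 5.2 at the settled turns and take expectations. Being settled is $\mathcal F_{t-1}$-measurable, as are $\rho_j$ and $N_j$, so
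$$\begin{aligned}\sum_{p\in G}\mathbb E[n_i^p(T)]\le L+2M&+\underbrace{\mathbb E\sum_{(t,p)}\big(\rho_i\mathbf 1\{N_i\ge L\}+\rho_a\mathbf 1\{N_a\ge L\}\big)}_{(A)}\\&+\underbrace{\mathbb E\sum_{(t,p)}\rho_a\mathbf 1\{N_a<L,\ i_t^p=a\}}_{(B)}.\end{aligned}$$

*Bounding term $(A)$.* A given turn reads a given arm $j$ from one of two pools. Apply Lemma 5.3 to both, with $s=L,2L,4L,\dots$. Since $L\delta^2/16\ge2\ln T$ and $T\ge2$,
$$\mathbb E[\rho_j\mathbf 1\{N_j\ge L\}]\le42\sum_{k\ge0}T^{-2^{k+1}}\le\frac{56}{T^2}.$$
There are fewer than $T^2$ turns, so $(A)\le112$.

*Bounding term $(B)$.* Let $s$ range over those of $L/2,L/4,\dots$ that exceed $1/2$. The intervals $[s,2s)$ cover $[1,L)$, and the geometric sums satisfy $\sum_ss\le L$ and $\sum_ss^{-1/2}\le5$.

Fix $s$ and one of the two pools in (ii). By Lemma 5.4, at most $2s+2M$ pulls of $a$ read this pool with $s\le N_a<2s$. Each contributes at most $W_s$. Lemma 5.3 and the inequality $e^{-x}\le\min(1,x^{-1/2})$ give
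$$(B)\le84\sum_s(s+M)\,e^{-s\delta^2/16}\le84\sum_s\Big(s+\frac{4M}{\delta\sqrt s}\Big)\le84\Big(L+\frac{20M}\delta\Big).$$

The total is $O(L+M/\delta)$. Since $\Delta\le1$, this proves the lemma. ∎

## 6. Related Work

The closest work is Wang et al. (2022), to whom the algorithm and the original theorems are due. We keep several of their ideas: centering the aggregate estimate at a mixture of means, using the variance $4/N_j$ to make the reciprocal of the probability of optimism integrable, the count behind Lemma 5.4, and the summation in Appendix B. The comparison of two arms in Lemma 5.2 is that of Agrawal and Goyal (2017, Lemma 2.8). Both papers then sum over successive pulls of the good arm, as does Lattimore and Szepesvári (2020, Chapter 36). That sum is the step we replace.

Applying a maximal inequality on a geometric grid is the standard *peeling* device (Audibert and Bubeck, 2009; Garivier and Moulines, 2011). Jin et al. (2021) use such bounds for a clipped version of TS. We apply peeling to the ratio $\rho_j$ itself, and take expectations within each scale before summing. A single confidence event over all scales would introduce a factor growing with $T$, the kind of loss that Wang et al. (2022, Remark 5.7) designed their stopping-time inequality to avoid.

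Kalkanlı and Özgür (2021) and Karbasi et al. (2021) study batched TS, where the algorithm freezes its posterior over geometrically growing batches. The two-arm proof of Kalkanlı and Özgür multiplies the number of cycles in a batch by an expected inverse probability, much as we do in term $(B)$. Our scales exist only in the analysis, and the posteriors change within them. Wu and Wager (2022) analyze single-task TS with delayed rewards, and Yan and Zhong (2026) analyze single-task TS with inflated variance.

## 7. Conclusion

The regret bounds of RobustAgg-TS follow from a one-turn comparison, a maximal inequality at one scale, and a count of pulls. The proof needs only that a player refresh an arm after pulling it, so it covers delayed and immediate updates alike. We have not optimized the constants, and the additive term $M^2K$ is unchanged.

## Appendix A. Proofs of the Three Ingredients

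### A.1 Proof of Lemma 5.2

All probabilities are conditional on $\mathcal F_{t-1}$. For an arm $j$, put $z=|\xi_j|\sqrt{N_j}/2$ and $d=\delta\sqrt{N_j}/2$, so that $\rho_j=7e^{2z^2-d^2/4}$.

Since $d^2\le2z^2+2(d-z)_+^2$, each of the events $\{\theta_j\ge\bar\mu_j+\delta\}$ and $\{\theta_j\le\bar\mu_j-\delta\}$ has probability at most
$$\overline\Phi(d-z)\le e^{-(d-z)_+^2/2}\le e^{z^2/2-d^2/4}.$$
Integrating the Gaussian density over $[z,z+1]$ gives
$$\Pr(\theta_j>\bar\mu_j)\ge\overline\Phi(z)\ge\frac{e^{-(z+1)^2/2}}{\sqrt{2\pi}}\ge\frac{e^{-z^2}}7.$$
Hence each of the two events has probability at most $\rho_j\Pr(\theta_j>\bar\mu_j)$.

Let $y=\bar\mu_i+\delta\le\bar\mu_a-\delta$. If $i$ is pulled, then either $\theta_i\ge y$ or all samples are at most $y$. The first event has probability at most $\rho_i$. By independence of the samples, the second has probability
$$\Pr(\theta_a\le y)\Pr\Big(\max_{j\ne a}\theta_j\le y\Big)\le\rho_a\Pr\Big(\theta_a>\bar\mu_a,\ \max_{j\ne a}\theta_j\le y\Big)\le\rho_a\Pr(i_t^p=a).\qquad∎$$

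### A.2 Proof of Lemma 5.3

We use the Azuma–Hoeffding maximal inequality (Hoeffding, 1963; Azuma, 1967). Let $(S_n)$ be a martingale with $S_0=0$, each of whose increments lies in an interval of length one determined by the past. Then for all real $m,x>0$,
$$\Pr\Big(\max_{0\le n\le m}|S_n|\ge x\Big)\le2e^{-2x^2/m}.\tag{2}$$
This is Doob's inequality for $e^{\lambda S_n}$ with $\lambda=\pm4x/m$, combined with Hoeffding's bound $\mathbb E[e^{\lambda S_n}]\le e^{\lambda^2n/8}$.

Let $X_k$ be the $k$-th reward of the pool minus the mean of its distribution, or $0$ if that reward never arrives. Reveal the run by round and then by player index, showing each turn's arm before its reward. No choice in a round depends on that round's rewards. So, given everything revealed before the $k$-th reward of the pool, $X_k$ has mean zero and lies in a known interval of length one. Thus (2) applies to $S_n=X_1+\dots+X_n$, and
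$$U:=\max_{0\le n\le2(s+b)}\frac{S_n^2}{s+b}\qquad\text{satisfies}\qquad\Pr(U\ge u)\le2e^{-u}\quad(u>0).$$

Consider any turn in the definition of $W_s$. If $N_j=1$, then $N_j\xi_j^2\le1$. Otherwise the turn reads $n=N_j+b\in[s+b,2(s+b))$ rewards and $\xi_j=S_n/n$, so $N_j\xi_j^2\le S_n^2/n\le U$. Therefore
$$W_s\le7e^{(U\vee1)/2}e^{-s\delta^2/16}.$$
Finally,
$$\mathbb E\big[e^{(U\vee1)/2}\big]\le e^{1/2}+\int_1^\infty\tfrac12e^{u/2}\cdot2e^{-u}\,du=e^{1/2}+2e^{-1/2}<3.\qquad∎$$

### A.3 Proof of Lemma 5.4

Each pull being counted reads fewer than $s+M$ rewards of the pool and adds one reward to it. Let $t_0$ be the first round at whose end the pool holds at least $s+M$ rewards, with $t_0=T+1$ if there is none. Fewer than $s+M$ of the counted pulls occur before round $t_0$.

A player who pulls $j$ in round $t_0$ or later updates its data for $j$ at the end of that round. Whenever it reads this pool afterwards, it reads at least $s+M$ rewards. So each of the $M$ players contributes at most one further pull. ∎

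## Appendix B. Concluding the Proofs of Theorems 4.1 and 4.2

The regret is at most a sum of terms $x\Delta$ of two kinds:

- one for each $i\in\mathcal I_\alpha$, with $x=\mathbb E[n_i(T)]$ and $\Delta=\Delta_i^{\max}>5\epsilon$;
- one for each pair $(i,p)$ with $i\in\mathcal I_\alpha^C$ and $\Delta_i^p>0$, with $x=\mathbb E[n_i^p(T)]$ and $\Delta=\Delta_i^p$.

Apply Lemma 5.1, with $q$ attaining $\Delta_i^{\max}$ for the first kind and $q=p$ for the second. For an absolute constant $C$, every term satisfies
$$x\Delta\le\frac{C\ln T}\Delta+CM.\tag{3}$$
There are at most $MK$ terms, so the additive parts total at most $CM^2K$.

The gaps of one arm differ by at most $2\epsilon$ between players. Hence an arm in $\mathcal I_\alpha$ has a positive gap for every player.

**Theorem 4.1.** Sum (3), using $1/\Delta_i^{\max}\le\frac1M\sum_p1/\Delta_i^p$ for $i\in\mathcal I_\alpha$. ∎

**Theorem 4.2.** By (3),
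$$x\Delta\le\min\Big(x\Delta,\frac{C\ln T}\Delta\Big)+CM\le\sqrt{Cx\ln T}+CM.$$
There are $|\mathcal I_\alpha|$ terms of the first kind. Every player has an optimal arm in $\mathcal I_\alpha^C$, so there are at most $M(|\mathcal I_\alpha^C|-1)$ terms of the second kind. Within each kind, the values of $x$ sum to at most $P$. Applying the Cauchy–Schwarz inequality to each kind finishes the proof. ∎
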